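\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\def\bbC{\mathbb C}\def\bbD{\mathbb D}\def\bbT{\mathbb T}\def\bbP{\mathbb P}\def\bbK{\mathbb K}
\def\cB{\mathcal B}\def\cC{\mathcal C}\def\cD{\mathcal D}\def\cE{\mathcal E}\def\cH{\mathcal H}
\def\cL{\mathcal L}\def\cN{\mathcal N}\def\cO{\mathcal O}\def\cP{\mathcal P}\def\cX{\mathcal X}\def\cZ{\mathcal Z}
\def\bw{\boldsymbol w}\def\HH{\mathrm H}\def\F{\mathrm F}\def\sv{\varsigma}

\title{The degree of rational minimax approximants to multivalued matrix functions sampled at randomly perturbed nodes}
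\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $F$ be a matrix-valued function that is holomorphic near a compact set and continues along all paths avoiding a finite set. We determine the degree that a rational function with a common denominator needs in order to fit $m$ samples of $F$ with maximum error $e^{-\lambda m}$. The nodes must have a limit distribution, obey a mild non-clustering condition, and be perturbed at random by at most $m^{-\kappa}$, where $\kappa$ may be arbitrarily large. Almost surely the least degree is then $(\alpha(\lambda)+o(1))m$, where $\alpha$ is given by a constrained equilibrium problem for a Dirichlet energy of holomorphic flags. The optimal value of the Lagrange dual problem obeys the same law. For scalar functions the result is a sampled-data counterpart of the Gonchar--Rakhmanov--Stahl theorem, and for $\sqrt x$ it gives the exact sampling density below which the classical rate ceases to hold. An example shows that the perturbation cannot be omitted.
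\end{abstract}

\section{Introduction}
Let $F$ be an $s\times t$ matrix-valued function sampled at $m$ distinct nodes $\cX_m=\{x_\ell\}_{\ell=1}^m\subset\bbC$. We consider the discrete minimax error
\begin{equation}\label{eq:primal}
e_n:=\inf_{P,q}\ \max_{1\le\ell\le m}\|F(x_\ell)-P(x_\ell)/q(x_\ell)\|_\F ,
\end{equation}
where the scalar $q$ and the entries of $P$ are polynomials of degree at most $n$, and $q$ has no zero in $\cX_m$. Approximants of this form are used in system modelling and in nonlinear eigenvalue problems \cite{GG,LMPV}. Zhang, Zhang, Zhang and Han \cite{ZZZH}, extending \cite{ZYYZ}, attach to \eqref{eq:primal} the dual problem
\begin{equation}\label{eq:dual}
d_n^*:=\max_{\bw}d(\bw),\qquad
d(\bw):=\min\Big\{\sum_\ell w_\ell\|(Fq-P)(x_\ell)\|_\F^2:\ \sum_\ell w_\ell|q(x_\ell)|^2=1\Big\},
\end{equation}
with $\bw$ in the probability simplex. They prove $d_n^*\le e_n^2$ and treat \eqref{eq:dual} by a Lawson iteration. Existence and optimality conditions are developed in \cite{ZZ}. These works characterize and compute the optimum for given data, but do not say how large it is. Our subject is
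\[
n_m(\lambda):=\min\{n:\ e_n\le e^{-\lambda m}\},\qquad\lambda>0 .
\]

For a scalar function on a continuum, the corresponding question has a classical answer. If $f$ continues along all paths avoiding a polar set, its best errors behave like $e^{-2n/c}$ in the $n$th root sense, where $c$ is the least capacity of a condenser formed by the continuum and a cut making $f$ single-valued. This is the $\rho^2$ theorem of Gonchar, Rakhmanov and Stahl \cite{GR,St}; see \cite{Ra16,BSY} for accounts and \cite{Pa} for an upper estimate valid for all analytic functions. It need not describe \eqref{eq:primal} when $m$ is proportional to $n$, because the approximant can then interpolate all samples in part of the region. Such saturation is understood for discrete orthogonal polynomials \cite{Ra96,DS} and for discrete Zolotarev problems on symmetric sets \cite{BG}, where it leads to equilibrium problems with an upper constraint. These are the closest earlier results. We know of no published counterpart for general multivalued functions, even scalar ones. In the matrix case there is the further difficulty that a node can be saturated for some entries and not for others.

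{\it Contributions}. The following results assume (A1)--(A3) of Section~\ref{sec:main}: $F$ is fixed and has finitely many singular points other than poles, all off the sampling set, and the nodes form a regular array with a tiny random perturbation.
\begin{itemize}
\item[1).] Almost surely $n_m(\lambda)/m$ converges for every $\lambda>0$, and we identify the limit (Theorem~\ref{thm:main}). No symmetry, positivity or condition on the monodromy is required.
\item[2).] We find the distribution of the exponentially small singular values of the Loewner matrices of $F$, simultaneously for all choices of support points (Theorem~\ref{thm:loewner}).
\item[3).] For scalar functions the limit comes from a single concave maximization. For $\sqrt x$ this yields a sharp sampling threshold. We also show that the limit can fail for unperturbed equispaced nodes (Section~\ref{sec:scalar}).
\end{itemize}

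The dual problem \eqref{eq:dual} is what links the two theorems: its weights select the support points. Several other ideas are borrowed. Estimating determinants by energies goes back to \cite{Pa} and \cite{BB}, and our tool for this is Donaldson's functional \cite{Do85,Do92}. Weighted flags describe exponential asymptotics in \cite{KNPS}. The passage to subharmonic limits follows Eremenko and Sodin \cite{ES}, combined with Steinmetz's device for moving targets \cite{Ste}. The replacement argument in Section~\ref{sec:replace} is modelled on Lindeberg's.

{\it Paper organization}. Section~\ref{sec:main} states the results. Section~\ref{sec:loewner} passes from the dual problem to Loewner matrices and introduces Gram determinants. These are bounded from above in Section~\ref{sec:upper} and from below in Section~\ref{sec:lower}. Section~\ref{sec:proofs} completes the proofs, Section~\ref{sec:scalar} treats the scalar case, and Section~\ref{sec:concl} concludes.

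{\it Notation}.
\begin{itemize}
\item The entries of $F$ are $f_1,\dots,f_g$, where $g=st$, and $r:=g+1$. The letters $s,t$ are free from now on. We regard $F$ and $P$ as columns.
\item $\sv_1\ge\sv_2\ge\cdots$ are singular values, padded with zeros. $\wedge^j$ is the exterior power, and $\vol A:=\det(AA^\HH)^{1/2}$.
\item $\bbD$ is the unit disk, $\bbT$ its boundary, $D(y,\rho)$ a disk, and $b_y(z):=(z-y)/(1-\bar yz)$. The mean over the circle $|z-p|=\rho$ is $\oint_{p,\rho}$. Integrals without a measure are area integrals.
\item $|\mu|$ is the mass of a measure. For a set $A$ of nodes of the $m$th array, $[A]:=m^{-1}\sum_{x\in A}\delta_x$. Measures converge in the weak$^*$ sense.
\end{itemize}

\section{The equilibrium problem and the main results}\label{sec:main}
\subsection{Assumptions}
Let $K\subset\bbC$ be compact.
\begin{itemize}
\item[(A1)] $F$ is holomorphic near $K$. There is a finite set $\cZ\subset\bbC\setminus K$ such that each germ of $F$ at a point of $K$ continues meromorphically along every path in $\bbC\setminus\cZ$.
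\item[(A2)] $A_m=\{a_{1,m},\dots,a_{m,m}\}\subset K$ and $[A_m]\to\nu$. For some $C_0,c_0>0$, every disk of radius $\rho$ contains at most $1+C_0m\rho^{c_0}$ points of $A_m$.
\item[(A3)] $x_\ell=a_{\ell,m}+m^{-\kappa}\zeta_{\ell,m}$ with a fixed $\kappa>1/c_0$. For each $m$ the $\zeta_{\ell,m}$ are independent and uniform on $\bbD$, or on a diameter of $\bbD$.
\end{itemize}
Different components of $K$ may carry unrelated germs. Equispaced points, Chebyshev points and planar grids all satisfy (A2).

For large $m$ the nodes are $cm^{-1/c_0}$-separated and satisfy (A2) with another constant. We use two standard consequences. First, if $[A'_m]\to\sigma$ with $A'_m\subset\cX_m$, and $\sum_i\sigma_i\le\sigma$, then $A'_m$ has disjoint subsets with limits $\sigma_i$. To find them, distribute the nodes cell by cell in finer and finer partitions. Second, if $\rho_m\to0$ and $\log\rho_m=o(m)$, then
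\begin{equation}\label{eq:pot}
\frac1m\sum_{x\in A'_m}\log\max\{|x-\zeta|,\rho_m\}\longrightarrow\int\log|z-\zeta|\,d\sigma(z)
\end{equation}
locally uniformly in $\zeta$. Indeed, the terms with $|x-\zeta|<\delta$ contribute $O(\delta^{c_0}\log\frac1\delta)+o(1)$. In particular, discrete logarithmic energies converge to the continuous ones.

\subsection{Flag fields and their energy}
A {\it type} is a nonempty set $J\subset\{1,\dots,g\}$. Let $\Xi_J(z)$ be the $|J|\times r$ matrix with rows $(f_j(z),-\boldsymbol e_j^{\mathrm T})$, $j\in J$. It maps the column $(q,P)$ to the residuals $f_jq-p_j$.

\begin{definition}
A {\it flag field} $u$ consists of compactly supported Lipschitz functions $u_1\ge\dots\ge u_r$ on $\bbC$ and maps $\cN_1,\dots,\cN_g$ of the following kind. Put $\gamma_k:=u_k-u_{k+1}$. Then $\cN_k$ is a holomorphic map from $\{\gamma_k>0\}$ to the Grassmannian of subspaces of codimension $k$ in the row space $\bbC^r$, and $\cN_k\supset\cN_l$ for $k<l$ wherever both are defined. The {\it energy} of $u$ is
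\[
\cE(u):=\frac1{4\pi}\int\sum_{i=1}^r|\nabla u_i|^2 .
\]
\end{definition}

For $z$ near $K$, let $\varrho_{J,k}(z)$ be the generic dimension, near $z$, of the image of the row space of $\Xi_J$ in $\bbC^r/\cN_k$. Define
\[
\deg_J:=|J|\,u_r+\sum_{k=1}^g\varrho_{J,k}\gamma_k,\qquad
\deg_0:=\deg_{\{1,\dots,g\}}-\sum_{i=1}^ru_i .
\]
These functions are locally Lipschitz. At each point, $\deg_J$ is a sum of $|J|$ of the $u_i$ with distinct indices. Hence
\begin{equation}\label{eq:grad}
|\nabla\deg_J|^2\le|J|\sum_i|\nabla u_i|^2\quad\text{a.e.}
\end{equation}

A {\it charge} $\mu$ is a family of positive measures on $K$: one measure $\mu_0$, and one measure $\mu_J$ for each type. The first will describe support points, and $\mu_J$ the nodes at which the entries in $J$ are interpolated. Set
\[
\langle u,\mu\rangle:=-\int\deg_0\,d\mu_0-\sum_J\int\deg_J\,d\mu_J,\qquad
W(\mu):=\sup_u\{\langle u,\mu\rangle-\cE(u)\}.
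\]
For a measure $0\le\sigma\le\nu$, the constrained equilibrium problem is
\begin{equation}\label{eq:Phi}
\Phi_\sigma(\lambda):=\max\Big\{\lambda|\mu_0|-W(\mu):\ \mu_0\le\sigma,\ \sum_J\mu_J\le\nu-\sigma\Big\}.
\end{equation}

\begin{lemma}\label{lem:Phi}
$W$ is convex, and $W(\mu)<\infty$ implies $|\mu_0|=\sum_J|J||\mu_J|$. For $\lambda>0$ the maximum in \eqref{eq:Phi} is attained, and all maximizers have the same mass $|\mu_0|=:\alpha_\sigma(\lambda)\le g/(g+1)$. The function $\Phi_\sigma$ is convex and $C^1$ on $(0,\infty)$, with $\Phi_\sigma'=\alpha_\sigma$. The ratio $\alpha_\sigma(\lambda)/\lambda$ is nonincreasing.
\end{lemma}
\begin{proof}
Scaling $u$ gives $\sqrt{W(\mu)}=\sup_{u\ne0}\langle u,\mu\rangle_+/(2\sqrt{\cE(u)})$. So $\sqrt W$ is convex and lower semicontinuous, and the maximum is attained. Fields with $u_1=\dots=u_r$ can equal any constant near $K$ at arbitrarily small energy, which forces $|\mu_0|=\sum_J|J||\mu_J|$. Then $|\mu_0|\le\min\{|\sigma|,\,g(1-|\sigma|)\}\le g/(g+1)$.

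Let $\omega(a)$ be the minimum of $\sqrt W$ over feasible charges with $|\mu_0|=a$. It is convex and $\omega(0)=0$, so $\omega^2$ is strictly convex where it is positive and finite. Thus $\lambda a-\omega(a)^2$ has a unique maximizer, which gives the $C^1$ statement. Finally, the left derivative $2\omega\omega'$ is at least divided by $c$ when $a$ is divided by $c>1$. Hence $\alpha_\sigma(\lambda/c)\ge\alpha_\sigma(\lambda)/c$.
\end{proof}

\subsection{Main results}
\begin{theorem}\label{thm:main}
Assume (A1)--(A3). Almost surely, for every $\lambda>0$,
\[
\lim_{m\to\infty}\frac{n_m(\lambda)}m=\alpha(\lambda):=\max_{0\le\sigma\le\nu}\alpha_\sigma(\lambda).
\]
The same holds if $e_n$ is replaced by $\sqrt{d_n^*}$ in the definition of $n_m$. The function $\alpha$ is continuous and nondecreasing, $\alpha(0+)=0$, and $\alpha\le g/(g+1)$.

Consequently, for all but countably many $a\in(0,\sup\alpha)$, the equation $\alpha(\lambda)=a$ has a unique solution $\lambda$, and $n/m\to a$ implies
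\[
e_n^{1/m}\to e^{-\lambda},\qquad(d_n^*)^{1/m}\to e^{-2\lambda}.
\]
\end{theorem}

For a set $S\subset\cX_m$ of support points, the Loewner matrix \cite{AA} is
\[
L_S:=\Big[\frac{f_j(y)-f_j(x)}{y-x}\Big],
\]
with rows indexed by $(y,j)$, $y\in\cX_m\setminus S$, and columns by $x\in S$. Put $\Psi_S(t):=\sum_i(t+\log\sv_i(L_S))_+$.

\begin{theorem}\label{thm:loewner}
Assume (A1)--(A3). Almost surely the following holds for all sets $S_m\subset\cX_m$ with $[S_m]\to\sigma$, also along subsequences. For every $\lambda>0$,
\[
m^{-2}\Psi_{S_m}(\lambda m)\to\Phi_\sigma(\lambda),\qquad
m^{-1}\#\{i:\ \sv_i(L_{S_m})>e^{-\lambda m}\}\to\alpha_\sigma(\lambda).
\]
\end{theorem}

\section{From the dual problem to determinants}\label{sec:loewner}
\subsection{Dual weights and support points}
\begin{lemma}\label{lem:dual}
Let $\Lambda_n:=\max_S\sv_{n+1}(L_S)$. There is a constant $C$ such that, for large $m$ and all $n$,
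\[
m^{-C}\Lambda_n\le e_n\le4m\sqrt{d_n^*}\le m^C\Lambda_n,\qquad d_n^*\le e_n^2 .
\]
\end{lemma}
\begin{proof}
Weak duality follows by inserting any approximant in \eqref{eq:dual}. Each row of the Loewner matrix of $P/q$, as a function of $x$, is a polynomial of degree less than $n$ divided by $q(x)$. So this matrix has rank at most $n$, and separation of the nodes gives the first inequality.

The second inequality is the Gaussian rounding of \cite{LSTZ}. Let $\eta>d_n^*$. No $\bw$ makes $\sum_\ell w_\ell(\|Fq-P\|_\F^2-\eta|q|^2)(x_\ell)$ nonnegative for all $(P,q)$. By separation of convex sets, there are finitely many pairs $(P_k,q_k)$ with $\sum_k\|Fq_k-P_k\|_\F^2<\eta\sum_k|q_k|^2$ at every node. Let $(P,q)$ be their combination with independent standard complex Gaussian coefficients. At a given node, each of the events
\[
|q|^2\le\frac1{4m}\sum_k|q_k|^2,\qquad \|Fq-P\|_\F^2\ge4m\eta\sum_k|q_k|^2
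\]
has probability at most $1/(4m)$. Some outcome avoids them all, so $e_n^2\le16m^2\eta$.

For the third inequality, fix $\bw$. If it has at most $n+1$ positive entries, then $d(\bw)=0$. Otherwise choose $n+1$ nodes $S$ maximizing $\prod_{x\in S}\sqrt{w_x}$ times the modulus of their Vandermonde determinant. Let $\omega_S(z):=\prod_{x\in S}(z-x)$. Exchanging $x\in S$ for $y\notin S$ shows that
\[
\sqrt{w_y}\,|\omega_S(y)|\le|y-x|\sqrt{w_x}\,|\omega_S'(x)| .
\]
Take a unit vector $c$ with $\|L_Sc\|=\sv_{n+1}(L_S)$, and set
\begin{equation}\label{eq:bary}
q(z)=\omega_S(z)\sum_{x\in S}\frac{c_x}{z-x},\qquad P(z)=\omega_S(z)\sum_{x\in S}\frac{c_xF(x)}{z-x}.
\end{equation}
The residual $Fq-P$ vanishes on $S$ and equals $\omega_S(y)(L_Sc)_y$ at $y\notin S$. Also $q(x)=c_x\omega_S'(x)$ on $S$. Hence $d(\bw)\le(\operatorname{diam}\cX_m)^2\,\sv_{n+1}(L_S)^2$.
\end{proof}

\subsection{Gram determinants}
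A dilation of the plane leaves $W$, $e_n$ and $d_n^*$ unchanged. It changes $\Psi_S$ by $O(m)$ and the assumptions only in their constants. We may therefore assume that $K\subset D(0,\theta)$ with $\theta\le1/4$. Let $W_\bbD\le W$ be defined like $W$, using only fields supported in $\bbD$. By \eqref{eq:grad} and Poincar\'e's inequality,
\begin{equation}\label{eq:cont}
|\langle u,\mu\rangle-\langle u,\mu'\rangle|\le C\sqrt{\cE(u)}\,\|\mu-\mu'\|
\end{equation}
for such fields and for charges supported close to $K$. Here $\|\cdot\|$ is the Green energy norm of $\bbD$. In particular $W_\bbD(\mu)$ is finite when all components of $\mu$ are at most $\nu$.

Let $\cH:=H^2(\bbD)^r$, written as columns. A {\it scheme} $\cC$ is a finite set of points $y$ close to $K$, each with a type $J_y$ and a multiplicity $n_y$. It is {\it simple} if all $n_y=1$. Its functionals on $\cH$ are the components of
\[
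h\mapsto(\Xi_{J_y}h)^{(i)}(y)/i!,\qquad0\le i<n_y .
\]
Let $V(\cC)$ be half the logarithm of their Gram determinant. Their common kernel is $\Theta\cH$, where $\Theta$ is a finite Blaschke--Potapov product with $|\det\Theta|=\prod_y|b_y|^{|J_y|n_y}$. Restricting new functionals to this kernel shows that raising $n_y\ge0$ by one increases $V$ by
\begin{equation}\label{eq:inc}
\log\vol\Big(\frac{\Xi_{J_y}\Theta}{(z-y)^{n_y}}\Big)(y)-\frac{|J_y|}2\log(1-|y|^2).
\end{equation}
The function $\phi_J:=\log\vol(\Xi_J\Theta)$ is subharmonic near $K$. Enlarging the scheme replaces $\Theta$ by $\Theta B$ with $B$ inner, and $\phi_J$ by some $\phi_J'$. Since inner functions are contractive,
\begin{equation}\label{eq:mono}
\log|\det\Theta|\le\phi_J\le C,\qquad\phi_J+\log|\det B|\le\phi_J'\le\phi_J .
\end{equation}

Simple schemes $\cC_m$ on $\cX_m$ have {\it limit} $\mu$, with $\mu_0=0$, if the nodes of each type $J$ have limit $\mu_J$. Subsequences are allowed throughout.

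\begin{theorem}\label{thm:gram}
Let simple schemes $\cC_m$ on $\cX_m$ have limit $\mu$.
\begin{itemize}
\item[(i)] $\limsup m^{-2}V(\cC_m)\le-W_\bbD(\mu)$.
\item[(ii)] Almost surely, for every such sequence and every $\eta>0$, one can delete $o(m)$ nodes from $\cC_m$ so that $\liminf m^{-2}V(\cC_m)\ge-W_\bbD(\mu)-\eta$.
\end{itemize}
\end{theorem}

\section{An upper bound for the Gram determinant}\label{sec:upper}
A {\it metric} is a smooth map $M$ from $\overline\bbD$ to the positive definite $r\times r$ matrices, with $M=I$ on $\bbT$. Write $\vol_M\Xi:=\det(\Xi M\Xi^\HH)^{1/2}$. The metric is {\it flat} on a disk if $M=GG^\HH$ there with $G$ holomorphic. Equivalently, its curvature $\bar\partial(\partial M\,M^{-1})$ vanishes there.

We use Donaldson's functional \cite{Do85,Do92}. This is the function $\cD$ on metrics with $\cD(I)=0$ such that, along every smooth path,
\begin{equation}\label{eq:don}
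\frac d{ds}\cD(M)=-\frac1{2\pi}\int_\bbD\tr\big(\dot MM^{-1}\,\bar\partial(\partial M\,M^{-1})\big).
\end{equation}
Let $M_s=e^{2sU}M_0$, where $UM_0=M_0U^\HH$ and $U=0$ on $\bbT$. Differentiating \eqref{eq:don} and integrating by parts gives
\begin{equation}\label{eq:don2}
\frac{d^2}{ds^2}\cD(M_s)=\frac2\pi\int_\bbD\|M_s^{-1/2}(\bar\partial U)M_s^{1/2}\|_\F^2 .
\end{equation}
Taking $M_0=I$ shows that $\cD\ge0$.

\begin{lemma}\label{lem:don}
Let $\cC$ be a simple scheme with at most $m$ points, and let $M$ be flat on disjoint disks $D(y,\rho)$ around them, with $\rho\le1/4$. Then
\[
V(\cC)\le\cD(M)+\sum_y\log\vol_M\Xi_{J_y}(y)+Cm\log(1/\rho).
\]
\end{lemma}
\begin{proof}
We allow an arbitrary matrix $\Xi_y$ of full row rank at each point and use induction on the number of points. With no points, the claim is $\cD\ge0$.

Take a point $y$, and let $\Xi=\Xi_y$ have $k$ rows. Let $\Pi:=\Xi^\HH(\Xi\Xi^\HH)^{-1}\Xi$ and $B:=b_y\Pi+I-\Pi$. The conditions at $y$ have kernel $B\cH$. Thus
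\begin{equation}\label{eq:step}
V(\cC)=\log\vol\Xi+V(\cC')+O(1),
\end{equation}
where $\cC'$ has the matrices $\Xi_{y'}B(y')$ at the other points.

On $D(y,\rho)$ write $M=GG^\HH$, choosing the free unitary factor so that $\Xi G(y)=(Z,0)$ with $Z$ of size $k\times k$. Then $G':=B^{-1}G\diag((z-y)I_k,I)$ is holomorphic and invertible on this disk. Let $\psi$ be a smooth radial function equal to $\log|z-y|$ for $|z-y|\ge\rho/2$, with $|\nabla\psi|\le C/\rho$. Define a metric by
\[
M':=G'\diag(e^{-2\psi}I_k,I)G'^\HH\ \text{ on }D(y,\rho),\qquad M':=B^{-1}MB^{-\HH}\ \text{ elsewhere}.
\]
It is flat on the other disks, and $\vol_{M'}(\Xi_{y'}B(y'))=\vol_M\Xi_{y'}$.

Now let $M$ vary through metrics that are flat near $\overline{D(y,\rho/2)}$. Outside that disk the integrands in \eqref{eq:don} for $M$ and $M'$ agree. Inside, $M$ has no curvature, while that of $M'$ in the frame $G'$ is $\diag(-\frac12\Delta\psi\,I_k,0)$. Let $\tr_k$ denote the trace of the leading $k\times k$ block. The mean value property gives
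\[
\frac d{ds}\big(\cD(M')-\cD(M)\big)=\frac1{2\pi}\int\operatorname{Re}\tr_k(G^{-1}\dot G)\,\Delta\psi
=\operatorname{Re}\tr_k(G^{-1}\dot G)(y)=\frac d{ds}\log|\det Z| ,
\]
and $|\det Z|=\vol_M\Xi$. We can join $M$ to $I$ by such a path: deform $G$ to a constant and then to $I$, and patch by a partition of unity.

For $M=I$ we have $M'=e^{2h}\Pi+I-\Pi$ with $h=\log|1-\bar yz|-\psi$. Then $\cD(M')=\frac k{4\pi}\int|\nabla h|^2=O(\log\frac1\rho)$. Therefore, in general,
\[
\cD(M')=\cD(M)+\log\vol_M\Xi-\log\vol\Xi+O(\log(1/\rho)).
\]
Apply the induction hypothesis to $\cC'$ and $M'$, and use \eqref{eq:step}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gram}(i)]
Let $u$ be a flag field supported in $\bbD$. Replace each $\gamma_k$ by a mollification of $(\gamma_k-\epsilon)_+$, and mollify $u_r$. This changes $\cE(u)$ and $\langle u,\mu\rangle$ arbitrarily little. So we may assume that the $u_i$ are smooth and that $\cN_k$ is holomorphic near the support of $\gamma_k$.

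Let $\rho:=m^{-\kappa-2}$. Modify the $u_i$ on the disks $D(y,2\rho)$, $y\in\cC_m$, so that they equal $u_i(y)$ on $D(y,\rho)$. This is done by composing with a smooth map of bounded Lipschitz constant. It changes the energy by $o(1)$.

On each $D(y,2\rho)$ choose a holomorphic matrix $Q$ with $Q(y)=I$ and $\cN_k(z)=\cN_k(y)Q(z)$ for all $k$ with $\gamma_k\not\equiv0$ on the disk. By compactness, the derivatives of these matrices can be bounded independently of $y$ and $m$. Let $M_0$ equal $Q^{-1}Q^{-\HH}$ on $D(y,\rho)$ and $I$ outside the larger disks, with a cutoff in between. Then $M_0$ is bounded in $C^1$, and its curvature is $O(1/\rho)$ on a set of area $O(m\rho^2)$ and zero elsewhere.

Let $\Pi_k$, acting on rows, be the $M_0$-orthogonal projection onto $\cN_k$. Put
\[
U:=u_1I-\sum_k\gamma_k\Pi_k,\qquad M_s:=e^{2sU}M_0 .
\]
On $D(y,\rho)$ we have $M_s=Q^{-1}e^{2sU(y)}Q^{-\HH}$, which is flat. The dimension of the image of a subspace at a point is at most the generic one. Expanding in eigenvectors of $U(y)$ therefore gives
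\[
\log\vol_{M_m}\Xi_J(y)\le m\deg_J(y)+C .
\]

Because $\cN_k$ is holomorphic, $\bar\partial\Pi_k$ annihilates $\cN_k$ and has its range in $\cN_k$. So the term $\gamma_k\bar\partial\Pi_k$ contributes $O(\gamma_ke^{-s\gamma_k})=O(1/s)$ to the norm in \eqref{eq:don2}. The rest of $\bar\partial U$ commutes with $U$ and has squared norm $\frac14\sum_i|\nabla u_i|^2$. Hence \eqref{eq:don2} is bounded, and tends to $2\cE(u)$ as $s,m\to\infty$. The value and first derivative of $\cD(M_s)$ at $s=0$ are bounded. Thus $\cD(M_m)=m^2\cE(u)+o(m^2)$.

Lemma~\ref{lem:don} now gives $\limsup m^{-2}V(\cC_m)\le\cE(u)-\langle u,\mu\rangle$. Take the infimum over $u$.
\end{proof}

\section{A lower bound for the Gram determinant}\label{sec:lower}
We first treat a fixed finite set of points with large multiplicity, and then replace these points by the nodes.

Fix a large index $N$ of the sequence $\cC_m$. Let $\cP\subset A_N$ be the unperturbed positions of the nodes of $\cC_N$, with their types $J_p$. Put $k_p:=|J_p|$ and $a:=1/N$. Let $\cP^n$ be the scheme in which every $p\in\cP$ has multiplicity $n$. Let $\mu^\rho$ be the charge obtained by spreading mass $a$ uniformly over each circle $|z-p|=\rho$. We write $\epsilon_N$ for quantities that tend to zero as $N\to\infty$. By \eqref{eq:pot},
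\begin{equation}\label{eq:smear}
\text{the potentials of }\mu_J^\rho\text{ and }\mu_J\text{ differ by at most }\epsilon_N\text{ on }\bbD,\qquad e^{-\sqrt N}\le\rho\le N^{-\kappa}.
\end{equation}
In particular $\|\mu^\rho-\mu\|\le\epsilon_N$ in this range.

\begin{proposition}\label{prop:conf}
$\liminf_{n\to\infty}(nN)^{-2}V(\cP^n)\ge-W_\bbD(\mu)-\epsilon_N$.
\end{proposition}

Let $I_n:=(V(\cP^{n+1})-V(\cP^n))/(nN^2)$. By summation it suffices to prove
\begin{equation}\label{eq:goal}
\liminf I_n\ge-2W_\bbD(\mu)-\epsilon_N .
\end{equation}
Fix a free ultrafilter along which $I_n$ tends to its lower limit. In the next two subsections, limits in $n$ are taken along it, $m$ stands for $nN$, and $\Theta$ belongs to $\cP^n$. Thus
\[
\frac1m\log|\det\Theta|=\tau:=a\sum_pk_p\log|b_p| .
\]
Complete $\Xi_{J_p}$ by coordinate rows to a matrix of determinant $\pm1$. Hadamard's inequality, \eqref{eq:inc} and \eqref{eq:mono} then give, for any small $\rho$,
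\begin{equation}\label{eq:In}
I_n\ge a\sum_p\Big(\oint_{p,\rho}\tau-k_pa\log\rho-\frac1m\log\|{\wedge^{r-k_p}}\Theta(p)\|\Big)-o(1).
\end{equation}

\subsection{A limiting flag field}
Let $X$ be the universal cover of $\bbD\setminus\cZ$. Let $\cO$ be its ring of holomorphic functions and $\bbK$ its field of meromorphic functions, which is the fraction field of $\cO$. By (A1), once a lift of $p$ is chosen, the rows of $\Xi_{J_p}$ belong to $\bbK^r$.

A {\it level function} is a map $v:\bbK^r\to[-\infty,\infty)$, finite except at $0$, such that
\[
v(\xi+\xi')\le\max\{v(\xi),v(\xi')\},\qquad v(c\xi)=v(\xi)\quad(c\in\bbK\setminus\{0\}).
\]
Its sublevel sets are $\bbK$-subspaces. Its {\it levels} $u_1\ge\dots\ge u_r$ are defined by $\dim\{v<t\}=\#\{i:u_i<t\}$.

A {\it level field} on an open set $\Omega\subset\bbD\setminus\cZ$ assigns a level function $v_x$ to each $x\in X$ above $\Omega$. We require it to be equivariant under deck transformations and locally Lipschitz in $x$ for the supremum distance. Its levels are then locally Lipschitz functions on $\Omega$. Where $u_k>u_{k+1}$, the subspace $\{v_x<u_k\}$ is locally constant. Evaluating this subspace at $x$ gives a holomorphic map $\cN_k$ on $\{u_k>u_{k+1}\}$, and these maps are nested. Hence multiplication by a nonnegative Lipschitz cutoff turns a level field into a flag field.

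\begin{lemma}\label{lem:limit}
For small $\delta>0$, let $\Omega_\delta$ consist of the points of $\bbD$ at distance more than $4\delta$ from $\bbT\cup\cZ$. There is a level field on $\Omega_\delta$ whose partial sums $S_j:=u_1+\dots+u_j$ satisfy:
\begin{itemize}
\item[(i)] each $S_j$ is subharmonic, and $u_1\le0$;
\item[(ii)] $m^{-1}\log\|{\wedge^j}\Theta\|\le S_j+o(1)$ locally uniformly, so that $S_r\ge\tau$;
\item[(iii)] near $p\in\cP$, the rows of $\Xi_{J_p}$ have level at most $a\log(|z-p|+\delta)+C$.
\end{itemize}
The neighborhood and the constant in (iii) do not depend on $\delta$.
\end{lemma}
\begin{proof}
For $\xi\in\cO^r$, let $\|\xi\|_{n,x}$ be the area $L^2$ norm of $\xi\Theta$ on the lifted disk $D(x,\delta)$. We have $|\xi|e^{m\tau}\le|\xi\Theta|\le|\xi|$. Also, $L^2$ norms on concentric disks are log-convex in the logarithm of the radius; we compare the radii $\delta$, $\delta+|\zeta|$ and $4\delta$. It follows that, for a constant $T=T(\delta,\cP)$ and $|\zeta|\le\delta$,
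\begin{equation}\label{eq:three}
-T\le\frac1m\log\|\xi\|_{n,x}\le0,\qquad
\frac1m\log\|\xi\|_{n,x+\zeta}\le\frac1m\log\|\xi\|_{n,x}+\frac{T|\zeta|}\delta ,
\end{equation}
up to errors $O(1/m)$. These errors are uniform on the unit sphere of any finite-dimensional subspace of $\cO^r$, and locally uniform in $x$.

Let $\hat v_x(\xi)$ be the infimum of $\lim m^{-1}\log\|\xi_n\|_{n,x}$ over all sequences $\xi_n\to\xi$ that stay in some finite-dimensional subspace of $\cO^r$. Then $\hat v_x(\xi+\xi')\le\max\{\hat v_x(\xi),\hat v_x(\xi')\}$, and $\hat v_x(c\xi)\le\hat v_x(\xi)$ for $c\in\cO$. Hence
\[
v_x(\xi):=\inf\{\hat v_x(c\xi):\ c\in\cO\setminus\{0\},\ c\xi\in\cO^r\}
\]
is a level function, with levels in $[-T,0]$. It is locally Lipschitz in $x$ by \eqref{eq:three}, and equivariant because $\Theta$ is single-valued. Since $\Xi_{J_p}\Theta$ is bounded near $p$ and vanishes there to order $n$, Schwarz's lemma gives (iii).

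Given $x$ and $\eta>0$, choose a $\bbK$-basis $\xi_1,\dots,\xi_r\in\cO^r$ and sequences $\xi_{i,n}\to\xi_i$ in a finite-dimensional subspace such that
\begin{equation}\label{eq:basis}
\lim m^{-1}\log\|\xi_{i,n}\|_{n,x}<u_i(x)+\eta .
\end{equation}
Take a circle about $x$, of radius less than $\delta$, on which $\det(\xi_i)$ has no zero. On this circle $\|{\wedge^j}\Theta\|\le Ce^{m(S_j(x)+j\eta)}$. The same bound holds inside by the maximum principle. Compactness and the continuity of $S_j$ give (ii).

It remains to prove subharmonicity. Let $\cL\subset\cO$ have finite dimension $l$, and fix a Hermitian norm on $\cL^r$. The map
\[
\cL^r\to L^2(D(0,\delta))^r,\qquad\xi\mapsto(\xi\Theta)(x+\cdot)
\]
depends holomorphically on $x$. Let $t_1(x)\ge\dots\ge t_{rl}(x)$ be the limits of $m^{-1}\log\sv_i$ for this map. By \eqref{eq:three} the convergence is locally uniform, and the $t_i$ are locally $T/\delta$-Lipschitz. Norms of exterior powers of a holomorphic family are log-subharmonic. So $l^{-1}\sum_{i\le jl}t_i$ is subharmonic. We show that such functions approximate $S_j$ uniformly on compact sets.

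The right singular vectors with indices at least $il$ span a space of dimension $(r-i)l+1$. Its limit in the Grassmannian lies in $\{v_x\le t_{il}(x)\}$. A $\bbK$-subspace of dimension $k$ projects injectively onto some $k$ coordinates, so it meets $\cL^r$ in dimension at most $kl$. Therefore $u_i\le t_{il}$, and
\[
l^{-1}\sum_{i\le jl}t_i\ge S_j .
\]

For the converse, cover the compact set by a fine finite net. Let $\cL_1\subset\cO$ be a finite-dimensional space containing $1$ and the entries of the rows in \eqref{eq:basis} for all points of the net. Let $\cL_k$ be spanned by the $k$-fold products of elements of $\cL_1$. Its dimension grows at most polynomially in $k$. So we can take $\cL=\cL_{k+1}$ with $l':=\dim\cL_k$ satisfying $l'/l$ as close to $1$ as we wish.

At a point of the net, the space $\sum_{i'\ge i}\cL_k\,\xi_{i',n}\subset\cL^r$ has dimension $(r-i+1)l'$. Because the $\xi_{i'}$ are independent, its unit vectors have uniformly bounded coefficients. By the minimax principle, $t_h\le u_i+\eta$ for all $h>(i-1)l+r(l-l')$. The remaining $t_h$ are at most $0\le u_i+T$. Hence
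\[
l^{-1}\sum_{i\le jl}t_i\le S_j+r\eta+r^2T(1-l'/l)
\]
on the net. Both sides have Lipschitz constants independent of $\cL$, so the approximation is uniform. This proves (i).
\end{proof}

\subsection{The energy of the limiting field}
\begin{proof}[Proof of Proposition~\ref{prop:conf}]
Use the field of Lemma~\ref{lem:limit}. In Steps 1 and 2, constants may depend on $\cP$ but not on $\delta$.

{\it Step 1: behavior as $\delta\to0$.} We have $\tau\le S_r\le u_i\le0$. Combined with Lemma~\ref{lem:limit}(iii), this gives, near $p$ and for $|z-p|\ge\delta$,
\begin{equation}\label{eq:nearp}
u_i=O(1)\quad(i\le r-k_p),\qquad u_i=a\log|z-p|+O(1)\quad(i>r-k_p).
\end{equation}
Remove from $\Omega_\delta$ the disks $D(p,\delta)$. On what remains, $S_r-\tau$ is subharmonic, nonnegative and bounded, and it is $O(\delta)$ near the outer boundary. The harmonic measure of the holes tends to zero with $\delta$. Hence $S_r-\tau$ tends to zero uniformly on compact subsets of $\bbD\setminus(\cZ\cup\cP)$, and so does the mass of its Laplacian there.

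{\it Step 2: Green's formula.} Fix $\rho_1<e^{-\sqrt N}$ so small that the two groups in \eqref{eq:nearp} are strictly ordered on $|z-p|=\rho_1$, for all small $\delta$. On this circle the rows of $\Xi_{J_p}$ span the lowest sublevel space of dimension $k_p$, so that $\deg_{J_p}=S_r-S_{r-k_p}$.

Inside $D(p,\rho_1)$, add $a\log(\rho_1/|z-p|)$ to $u_i$ for each $i>r-k_p$. Call the resulting functions $\tilde u_i$, and their partial sums $\tilde S_j$. For $\rho_1$ small they are still ordered, and they are bounded independently of $\delta$ off the disks $D(p,\delta)$. Let $\omega_p$ be normalized arc length on $|z-p|=\rho_1$. Off $\cP$,
\[
\Delta\tilde S_j\ge2\pi a\sum_p(j-r+k_p)_+\,\omega_p .
\]
For $j=r$ the difference between the two sides is $\Delta(S_r-\tau)$.

Let $\chi$ be a cutoff that vanishes near $\bbT\cup\cZ$ and equals $1$ near $K$. Let $\chi_1$ be its product with a cutoff that vanishes near $\cP$ and equals $1$ outside the disks $D(p,\rho_1/2)$. Points have zero capacity, and $|\tilde u_i|\le C(1-|z|)$. So we can make $\int\sum_i\tilde u_i^2|\nabla\chi_1|^2$ as small as we wish, uniformly in $\delta$. With $\tilde u_{r+1}:=0$, summation by parts gives
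\[
\sum_i\int\big(|\nabla(\chi_1\tilde u_i)|^2-\tilde u_i^2|\nabla\chi_1|^2\big)
=-\sum_j\int\chi_1^2(\tilde u_j-\tilde u_{j+1})\,\Delta\tilde S_j .
\]
The factors $\tilde u_j-\tilde u_{j+1}$ are nonnegative for $j<r$, and Step 1 controls the term $j=r$.

Let $\cE(\rho)$ be the energy of $\chi u$ outside the disks $D(p,\rho)$, and put
\[
G(\rho):=-a\sum_p\oint_{p,\rho}\deg_{J_p},\qquad\Sigma(\rho):=a^2\sum_pk_p\log\frac1\rho,\qquad Y:=G(\rho_1)-\Sigma(\rho_1).
\]
Choosing first $\chi_1$ and then $\delta$, we obtain
\begin{equation}\label{eq:green}
2\cE(\rho_1)\le G(\rho_1)+1/N,\qquad\lim I_n\ge-Y-1/N .
\end{equation}
The second inequality follows from \eqref{eq:In} with $\rho=\rho_1$, Lemma~\ref{lem:limit}(ii), Step 1, and $S_{r-k_p}(p)\le\oint_{p,\rho_1}S_{r-k_p}$. If $Y\le0$, then \eqref{eq:goal} follows because $W_\bbD\ge0$. Assume $Y>0$.

{\it Step 3: removing the self-energy.} From now on constants do not depend on $N$. Let $\rho_1<\rho\le N^{-\kappa}$ and $\ell:=\log(\rho/\rho_1)$. Suppose the circular mean of $\deg_{J_p}$ changes by $D_p$ between the two radii. By \eqref{eq:grad}, the energy in the annulus is at least $D_p^2/(2k_p\ell)$, which is at least $a|D_p|-k_pa^2\ell/2$. Summing over $p$ and using \eqref{eq:green},
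\begin{equation}\label{eq:Y}
G(\rho)-\cE(\rho)\ge G(\rho_1)-\cE(\rho_1)-\tfrac12\Sigma(\rho_1)\ge\tfrac12Y-1/N .
\end{equation}
Since $\deg_{J_p}\ge S_r\ge\tau$, \eqref{eq:smear} shows that $G(\rho)\le C$ for $\rho\ge e^{-\sqrt N}$. Thus $\cE(e^{-\sqrt N})\le C$. Averaging over $\log\rho$ gives a radius $\rho\in[e^{-\sqrt N},N^{-\kappa}]$ with
\[
\sum_p\ell_p^2\le\frac C{\sqrt N},\qquad
\ell_p^2:=\int_0^{2\pi}\sum_i|\partial_\vartheta u_i(p+\rho e^{{\tt i}\vartheta})|^2\,d\vartheta .
\]

{\it Step 4: filling the disks.} The level of a fixed row is Lipschitz along the circle $|z-p|=\rho$ and always equals one of the $u_i$. So the loop of level functions on this circle has speed at most $(\sum_i|\partial_\vartheta u_i|^2)^{1/2}$ in the supremum distance. After reparametrization it can be written as $c\circ\omega$. Here $\omega:\bbT\to\bbT$ is Lipschitz with $\int|\omega'|^2\le C$, and $c$ is a $C\ell_p$-Lipschitz loop of level functions.

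McShane's formula $c(z):=\max_{\zeta\in\bbT}(c(\zeta)-C\ell_p|z-\zeta|)$ extends $c$ to $\overline\bbD$ with the same Lipschitz constant. Its values are level functions, because a supremum of such functions is one. Extend $\omega$ homogeneously of degree one, and compose. This fills $D(p,\rho)$ with energy at most $C\ell_p^2$. Extend the filling to the other lifts by equivariance.

We obtain a flag field $u^*$ supported in $\bbD$, with $\langle u^*,\mu^\rho\rangle=G(\rho)$ and $\cE(u^*)\le\cE(\rho)+C/\sqrt N$. By \eqref{eq:cont}, \eqref{eq:smear} and \eqref{eq:Y},
\[
W_\bbD(\mu)\ge\langle u^*,\mu\rangle-\cE(u^*)\ge\tfrac12Y-\epsilon_N .
\]
With \eqref{eq:green}, this proves \eqref{eq:goal}.
\end{proof}

\subsection{Replacing the multiple points by nodes}\label{sec:replace}
This is the only place where randomness is used. Call a scheme $\cB$ {\it intermediate} if it consists of $\cP^n$, for some $0\le n\le m/N$, and some nodes of $\cX_m$ with multiplicity one. By \eqref{eq:mono}, its functions $\phi_J$ have $L^1$ norm $O(m)$ near $K$. On a fixed neighborhood of $K$ they therefore have Riesz decompositions
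\begin{equation}\label{eq:riesz}
\phi_J(z)=\int\log|z-\zeta|\,d\varkappa(\zeta)+h(z),\qquad|\varkappa|\le Cm,\quad\|h\|_{C^1}\le Cm,
\end{equation}
with $C$ independent of $\cB$ and $N$. A node $x_\ell$ not used in $\cB$ is {\it bad} if, for some $J$,
\[
Y_\ell:=\int\log_+\frac{m^{-\kappa}}{|x_\ell-\zeta|}\,d\varkappa(\zeta)>m^{3/4}.
\]

\begin{lemma}\label{lem:bad}
Almost surely, for every $N$, every typed set $\cP\subset A_N$ and all large $m$, every intermediate scheme has $O(m^{3/4})$ bad nodes.
\end{lemma}
\begin{proof}
Fix $J$ and the indices, types and multiplicities that define $\cB$. Condition on the nodes it uses. The disks $D(a_{\ell,m},2m^{-\kappa})$ are disjoint, so at most $Cm^{3/4}$ of them have $\varkappa$-mass above $m^{1/4}$. For any other unused node, Jensen's inequality and (A3) give
\[
\mathbb E\exp\frac{Y_\ell}{2m^{1/4}}\le\sup_\zeta\mathbb E\max\Big\{1,\Big(\frac{m^{-\kappa}}{|x_\ell-\zeta|}\Big)^{1/2}\Big\}\le C .
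\]
These nodes thus have $Y_\ell>m^{3/4}$ independently, each with probability at most $Ce^{-\sqrt m/2}$. The probability that more than $m^{3/4}$ of them do so is at most $e^{-cm^{5/4}}$. For a given $\cP$ there are only $e^{O(m)}$ choices of $\cB$ and $J$. Apply the Borel--Cantelli lemma, and note that there are countably many sets $\cP$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gram}(ii)]
Almost surely no node lies in any $A_N$. Fix an integer $\beta$ and split $\cC_m$ into $\beta$ batches, each with limit $\mu/\beta$. Put $n_0:=\lfloor m/(N\beta)\rfloor$ and start from $\cP^{\beta n_0}$. We perform $\beta$ steps. In each, we lower all multiplicities on $\cP$ by $n_0$, which gives an intermediate scheme $\cB$. We then add those nodes of the next batch that are not bad for $\cB$. Let $\phi_J$ belong to $\cB$.

Apply the submean inequality to \eqref{eq:inc} on the circle $|z-p|=N^{-\kappa}$, and use \eqref{eq:mono}. Each removed unit of multiplicity at $p$ had contributed at most $\oint_{p,N^{-\kappa}}\phi_{J_p}+C(m/N)\log N$ to $V$. By \eqref{eq:smear} and \eqref{eq:riesz}, the total removed is at most
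\[
\frac m\beta\sum_J\int\phi_J\,d\mu_J+\frac{\epsilon_Nm^2}\beta+O(m).
\]

By \eqref{eq:inc} and \eqref{eq:mono}, an added node $x$ of type $J$ contributes at least $\phi_J(x)+g\sum_y\log|b_y(x)|$. The sum runs over the earlier nodes of its batch. Moreover,
\[
\phi_J(x_\ell)+Y_\ell=\int\log\max\{|x_\ell-\zeta|,m^{-\kappa}\}\,d\varkappa(\zeta)+h(x_\ell).
\]
By \eqref{eq:pot} and Lemma~\ref{lem:bad}, the total added is at least
\[
\frac m\beta\sum_J\int\phi_J\,d\mu_J-\frac{Cm^2}{\beta^2}-o(m^2).
\]

After the last step we have $\cC_m$ with $o(m)$ nodes deleted, and $V$ has decreased by at most $(\epsilon_N+C/\beta+o(1))m^2$. Apply Proposition~\ref{prop:conf} and take $N$ and $\beta$ large.
\end{proof}

\section{Proofs of the main results}\label{sec:proofs}
Let $S\subset\cX_m$, and let $T$ be a simple scheme on other nodes. Let $L$ be the submatrix of $L_S$ with rows $(y,j)$, $y\in T$, $j\in J_y$. Let $P_T$ be the Gram matrix of the functionals of $T$. Let $P_S$ be the Gram matrix in $L^2(\bbT)^r$ of the columns $(1,F(x))/(z-x)$, $x\in S$. Define
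\[
Z:=\det\begin{bmatrix}P_T&L\\-L^\HH&P_S\end{bmatrix}=\det P_S\,\det(P_T+LP_S^{-1}L^\HH).
\]

\begin{lemma}\label{lem:Z}
Suppose $[S]\to\mu_0$ and the nodes of type $J$ in $T$ have limit $\mu_J$. Then both parts of Theorem~\ref{thm:gram} hold for the charge $\mu$, with $\frac12\log Z$ in place of $V$.
\end{lemma}
\begin{proof}
Let $\cC$ consist of $T$ and of the points of $S$ with the full type $\{1,\dots,g\}$. Put $B_S:=\prod_{x\in S}b_x$ and $\Gamma:=[(1-x\bar x')^{-1}]_{x,x'\in S}$. Cauchy's determinant gives $\det\Gamma=\prod_{x\in S}|B_S'(x)|$.

Multiplication by $B_S$ is unitary from $\cH\oplus\mathcal K$ onto $\cH$, where $\mathcal K$ is spanned by the functions $c/(z-x)$ with $c\in\bbC^r$, $x\in S$. The functionals at $x\in S$ become $B_S'(x)\Xi_{\{1,\dots,g\}}(x)\operatorname{res}_x$. By Jacobi's identity for complementary minors, their Gram determinant is $(\det\Gamma)^{2g-r}\det P_S$. Their kernel is $\cH$ plus the span of the columns defining $P_S$. On this kernel the functionals of $T$, divided by $B_S(y)$, have Gram matrix $P_T+LP_S^{-1}L^\HH$. Therefore
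\begin{equation}\label{eq:ZV}
\tfrac12\log Z=V(\cC)-\frac{g-1}2\log\det\Gamma-\sum_{y\in T}|J_y|\log|B_S(y)| .
\end{equation}

Let $I(\cdot,\cdot)$ be the mutual Green energy in $\bbD$. By \eqref{eq:pot}, the last two terms of \eqref{eq:ZV} equal $m^2(c+o(1))$, where
\[
c:=\frac{g-1}2I(\mu_0,\mu_0)+\sum_J|J|\,I(\mu_0,\mu_J).
\]
The schemes $\cC$ have a limit $\tilde\mu$, obtained by adding $\mu_0$ to the component of full type. Let $G_0$ be the Green potential of $\mu_0$. Subtracting $G_0$ from every $u_i$ and expanding gives
\[
\langle u-G_0,\tilde\mu\rangle-\cE(u-G_0)=\langle u,\mu\rangle-\cE(u)+c .
\]
Since $G_0$ is a limit in the Dirichlet norm of compactly supported smooth functions, $W_\bbD(\tilde\mu)=W_\bbD(\mu)+c$. The lemma now follows from Theorem~\ref{thm:gram}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:loewner}]
By the Cauchy--Binet formula,
\begin{equation}\label{eq:CB}
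\Psi_S(t)=\max\{t|S'|+\log|\det L|\}+O(m),
\end{equation}
where the maximum is over the square submatrices $L$ of $L_S$, and $S'$ is the set of columns of $L$.

For the upper bound, take maximizers with $t=\lambda m$. Along a subsequence they have a limit charge $\mu$, which is feasible in \eqref{eq:Phi}. For square $L$ we have $|\det L|^2\le Z$. So Lemma~\ref{lem:Z} bounds the upper limit of $m^{-2}\Psi_{S_m}(\lambda m)$ along this subsequence by $\lambda|\mu_0|-W_\bbD(\mu)$. This holds after every dilation, and each flag field is supported in $\bbD$ after some dilation. Hence the upper limit is at most $\Phi_\sigma(\lambda)$.

For the lower bound, let $\mu$ attain \eqref{eq:Phi}. Choose $S'\subset S_m$, and a scheme $T$ outside $S_m$, with limit $\mu$. By Lemma~\ref{lem:Z}, after deleting $o(m)$ nodes,
\[
\tfrac12\log Z\ge-m^2(W(\mu)+\eta+o(1)).
\]
By Lemma~\ref{lem:Phi}, the matrix defining $Z$ has order $2m|\mu_0|+o(m)$.

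Expand $(1-y\bar y')^{-1}$ in a geometric series. Since the nodes lie in $D(0,\theta)$, each of $P_T$ and $P_S$ is within $Cm\theta^{2i}$ of a matrix of rank at most $ri$. This distance is below $e^{-\lambda m}$ for some $i=\lambda m/(2\log\frac1\theta)+O(\log m)$. Apart from the first $2ri$ singular values, which are at most $m^C$, those of the matrix defining $Z$ are then bounded by those of $L$, each taken twice and padded with zeros, plus $e^{-\lambda m}$. As $L$ is a submatrix of $L_{S_m}$,
\[
\lambda m^2|\mu_0|+\tfrac12\log Z\le\Psi_{S_m}(\lambda m)+\frac{r\lambda^2m^2}{2\log(1/\theta)}+o(m^2).
\]
Let $\eta\to0$, and let $\theta\to0$ through countably many dilations. This proves the first limit.

The functions $\lambda\mapsto m^{-2}\Psi_{S_m}(\lambda m)$ are convex, and their left derivatives are the normalized counting functions in the theorem. Their limit is $C^1$, so the derivatives converge, locally uniformly in $\lambda$.
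\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:dual}, both versions of $n_m(\lambda)$ lie between the two numbers
\[
\max_S\#\{i:\ \sv_i(L_S)>m^{\pm C}e^{-\lambda m}\}.
\]
Every $0\le\sigma\le\nu$ is the limit of some $[S_m]$, so Theorem~\ref{thm:loewner} gives $\liminf n_m(\lambda)/m\ge\alpha_\sigma(\lambda)$. Conversely, take maximizing sets $S_m$ and pass to a subsequence that realizes the upper limit and has $[S_m]\to\sigma$. Then $\limsup n_m(\lambda)/m\le\alpha_\sigma(\lambda)$ for this $\sigma$. So the limit exists and the maximum over $\sigma$ is attained.

By Lemma~\ref{lem:Phi}, $\alpha$ is nondecreasing and $\alpha(\lambda)/\lambda$ is nonincreasing. Hence $\alpha$ is continuous. A function holomorphic near $K$ has geometrically convergent rational approximants with fixed poles on a neighborhood of $K$. So $\alpha(\lambda)\le C\lambda$, and $\alpha(0+)=0$. The last assertion follows by inverting $\alpha$, which has at most countably many intervals of constancy.
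\end{proof}

\section{The scalar case and two examples}\label{sec:scalar}
Let $g=1$ and $F=f$. A flag field then consists of the mean $\bar u=(u_1+u_2)/2$, the gap $\gamma\ge0$, and a meromorphic function $h$ on $\{\gamma>0\}$, with $\cN_1$ spanned by $(h,-1)$. We allow $h\equiv\infty$. Near $K$, put $\gamma^\pm:=\gamma$ at points near which $h\equiv f$, and $\gamma^\pm:=-\gamma$ elsewhere. For a positive measure $\mu$ on $K$, define
\[
W_1(\mu):=\sup_{\gamma,h}\Big\{\int\gamma^\pm d\mu-\frac1{4\pi}\int|\nabla\gamma|^2\Big\}.
\]
The set $\{\gamma=0\}$ plays the role of the cut in the $\rho^2$ theorem. Here it may cross $K$.

\begin{corollary}\label{cor:scalar}
Assume (A1)--(A3) and $g=1$. Then
\[
\int_0^\lambda\alpha=\frac12\max_{0\le\mu\le\nu}\{\lambda|\mu|-W_1(\mu)\},
\]
and $\alpha(\lambda)$ is half the mass of any maximizer.
\end{corollary}
\begin{proof}
We have $\deg_{\{1\}}=\bar u-\gamma^\pm/2$ and $\deg_0=-\bar u-\gamma^\pm/2$. So $W$ is symmetric in its two components, and $W(\mu/2,\mu/2)=W_1(\mu)/2$. By convexity, $\Phi_\sigma\le\Phi_{\nu/2}$ for all $\sigma$, and $\Phi_{\nu/2}(\lambda)$ is the right-hand side in the statement. Since $\alpha\ge\Phi_{\nu/2}'$, it remains to show that $\int_0^\lambda\alpha\le\Phi_{\nu/2}(\lambda)$.

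Let $\Delta_n$ be the largest modulus of an $n\times n$ Loewner minor, with $\Delta_0=1$. Suppose $\Delta_n>0$ is attained with columns $S$ and rows $T$. We claim that $e_n\le m^C\Delta_{n+1}/\Delta_n$. If $S\cup T=\cX_m$, then $e_n=0$ by Lemma~\ref{lem:dual}. Otherwise, for each node $y\notin S\cup T$, form the pair $(P_y,q_y)$ of \eqref{eq:bary} with support $S\cup\{y\}$, choosing $c_y=1$ and the other coefficients so that the residual vanishes on $T$. Then $q_y(y)=\omega_S(y)$. By the Schur complement formula, the residual at any node $x\notin S\cup T$ is at most $C|\omega_S(x)|\Delta_{n+1}/\Delta_n$. Thus
\[
\sum_y|fq_y-P_y|^2\le Cm(\Delta_{n+1}/\Delta_n)^2\sum_y|q_y|^2
\]
at every node. This bounds $d(\bw)$, unless all $q_y$ vanish on the support of $\bw$, in which case $d(\bw)=0$. Lemma~\ref{lem:dual} gives the claim.

By the claim and \eqref{eq:CB},
\[
\sum_n(\lambda m+\log e_n)_+\le\max_S\Psi_S(\lambda m)+O(m\log m).
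\]
After division by $m^2$, the left side tends to $\int_0^\lambda\alpha$. The upper limit of the right side is at most $\Phi_{\nu/2}(\lambda)$ by Theorem~\ref{thm:loewner}.
\end{proof}

\begin{example}[A sharp sampling threshold]
Let $f=\sqrt z$, let $K\subset(0,\infty)$ be an interval, and let the nodes satisfy (A2) and (A3). Given $(\gamma,h)$, define an odd function of $w=\sqrt z$ that equals $\pm\gamma$ where $h\equiv\pm w$ and vanishes elsewhere. It dominates $\gamma^\pm$ on $K$, and its Dirichlet integral is at most twice that of $\gamma$. Conversely, every odd Lipschitz function vanishing near $0$ and $\infty$ arises in this way, with equality in both comparisons. Dirichlet's principle gives
\[
W_1(\mu)=\frac12\iint\log\Big|\frac{\sqrt x+\sqrt y}{\sqrt x-\sqrt y}\Big|\,d\mu(x)\,d\mu(y).
\]
This is half the Green energy for the plane cut along $(-\infty,0]$. Let $c$ and $\mu_K$ be the Green capacity and equilibrium measure of $K$. The $\rho^2$ theorem on the whole interval corresponds to the value $\lambda c/2$. For the sampled problem,
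\[
\alpha(\lambda)\le\lambda c/2,\qquad\text{with equality if and only if }\ \lambda c\,\mu_K\le\nu .
\]
Indeed, $\lambda c\mu_K$ is the unconstrained maximizer. The potential of the constrained maximizer $\mu$ is at most $\lambda$ on its support, and hence everywhere. Integrating against $\mu_K$ gives $|\mu|\le\lambda c$. If equality holds, then $\mu-\lambda c\mu_K$ has zero energy.

So the discrete error has the exponent of the continuous one exactly when the node distribution $m\nu$ dominates $2n\mu_K$ asymptotically. A shortage of nodes anywhere on $K$ makes the discrete error exponentially smaller than the best error on $K$.
\end{example}

\begin{example}[The perturbation is needed]
Let $K$ consist of the circles $|z|=\frac12,1,2$, and let $f=0,\frac12,1$ near them, respectively. For $m=3k$, take the $k$th roots of unity multiplied by these three radii. The function $z^k/(1+z^k)$ has error less than $2^{-k}$ at these nodes. So without perturbation,
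\[
n_m(\lambda)\le m/3\qquad\text{for all }\lambda\le\lambda_0:=\tfrac13\log2 .
\]

Now let $x,y$ lie on the same ray and on different circles. Either $\gamma$ vanishes between them, or $h$ agrees identically with at most one of the two constants. In both cases $\gamma^\pm(x)+\gamma^\pm(y)$ is at most the variation of $\gamma$ between $x$ and $y$. Let $\ell$ be the mean radial variation of $\gamma$ over $\frac12\le|z|\le2$. Summing over the three pairs of circles gives $\int\gamma^\pm d\nu\le\ell/3$, while $\frac1{4\pi}\int|\nabla\gamma|^2\ge\ell^2/(2\log4)$. Hence $W_1(\nu)\le\frac19\log2$.

Corollary~\ref{cor:scalar} then gives $\int_0^{\lambda_0}\alpha\ge\lambda_0/3$. Since $\alpha(0+)=0$, we have $\alpha(\lambda)>1/3$ for some $\lambda<\lambda_0$. For this $\lambda$, a perturbation of size $m^{-\kappa}$ raises the required degree by a fixed proportion, however large $\kappa$ is.
\end{example}

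\section{Conclusions}\label{sec:concl}
Under (A1)--(A3), the degree needed to fit $m$ samples of a multivalued matrix function to accuracy $e^{-\lambda m}$ is almost surely asymptotic to $\alpha(\lambda)m$. The function $\alpha$ is determined by the continuation of $F$ and the limit distribution of the nodes. The optimal dual value of \cite{ZZZH} follows the same law, whether or not strong duality holds.

The results concern equal numerator and denominator degrees and a fixed function without singularities on the sampling set. They describe the error at the nodes, not between them. For $g\ge2$ we have no rule for the maximizing measure $\sigma$. We also do not know which unperturbed arrays obey the same law; the last example shows that some do not.

\end{document}
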